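# Acceleration Without Momentum: Over-Relaxed Population Dynamics in Smooth Separable Concave Games on Well-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete-time distributed population dynamics store nothing but the current allocation, keep it feasible, and improve it at every step. Their known guarantees need small steps, and their convergence can be slow. We show that these three properties are compatible with accelerated convergence. Two partitions of the strategies are activated alternately, and each fitness is replaced by its average over the step. The resulting dynamics preserve the simplex and never decrease a concave potential, whatever the step size. Suppose that the fitness functions are separable, have Lipschitz derivatives, and satisfy a well-connectedness condition at equilibrium. Then growing steps give an optimality gap $O(1/k^2)$ from every initial state. Under strong concavity, a fixed step gives a convergence time proportional to the square root of a condition number. Without the nonnegativity constraints, the argument covers nonseparable concave objectives with Lipschitz gradient and Hessian and bounded superlevel sets. This gives a global, nonquadratic counterpart of Young's theorem on successive over-relaxation.

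**Keywords—** Distributed optimization; Networked evolutionary game theory; Discrete-time systems; Over-relaxation; Acceleration.

## 1 Introduction

Population dynamics describe how a mass of agents redistributes itself among strategies in response to payoffs [19]. When switching is restricted to a graph, they become distributed resource allocation algorithms in which the resource constraint is an invariant [2]. Martinez-Piazuelo, Diaz-Garcia, Quijano, and Giraldo [12] brought these dynamics to discrete time through the forward Euler method. They obtained upper bounds on the step size that preserve the continuous-time behavior, and they left the convergence rate open.

The underlying question is whether a method of this kind can be fast. Related exchange methods have an optimality gap $O(1/k)$, or a convergence time linear in the condition number [15, 23]. Smooth, time-invariant, memoryless averaging on a path of $n$ nodes needs order $n^2$ steps [17]. The usual remedy is momentum [16], which has been adapted to networks [4, 8] and to alternating minimization [3]. However, momentum adds a state, and an extrapolated allocation need not be nonnegative or better than the previous one. Step-size schedules alone accelerate gradient descent to about $O(k^{-1.27})$, again without monotone improvement [1].

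An older remedy is to overshoot. Young [24] proved that successive over-relaxation (SOR) gives a square-root speed-up for quadratic problems with two blocks of variables. For nonquadratic problems, the results known to us give global convergence together with a speed-up that is only local [18, 21]. SOR is also a discrete gradient method [14], and the global rates established for such methods in [5] are the unaccelerated ones. To the best of our knowledge, no global accelerated rate was known for over-relaxation beyond quadratics.

This paper makes four contributions. First, we define over-relaxed population dynamics that, in concave potential games, are feasible and improving for every step size (Theorem 1). Second, we prove global accelerated rates under hard constraints, for separable fitness functions with Lipschitz derivatives on well-connected graphs (Theorem 2). Third, we prove the same rates for unconstrained two-block over-relaxation of a concave function with Lipschitz gradient and Hessian and bounded superlevel sets (Theorem 3). Fourth, we show that small-step dynamics cannot match this dependence on the network (Proposition 1), and that every connected network admits suitable partitions if exchanges may span a bounded number of hops (Theorem 4).

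Section 2 defines the dynamics, and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Distributed Population Dynamics: From Sampled to Averaged Fitness

Let $\mathcal V=\{1,\dots,n\}$, with $n\ge2$, be the set of strategies. The population state belongs to
$$\Delta=\Big\{\mathbf x\in\mathbb R^n_{\ge0}:\sum_{i\in\mathcal V}x_i=m\Big\},\qquad m>0,$$
and $\mathbf f(\mathbf x)$ is the fitness vector. A state is a global Nash equilibrium if $x_i>0$ implies $f_i\ge f_j$ for all $j$. It is a local Nash equilibrium of a graph if this holds for all neighbors $j$ of $i$. Unmarked norms are Euclidean.

*Standing Assumption 1:* $\mathbf f=\nabla p$ for a continuously differentiable potential $p$ that is concave on $\Delta$.

The global Nash equilibria are then the maximizers of $p$ over $\Delta$ [19]. We fix one of them, $\mathbf x^*$, and write
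$$G(\mathbf x)=p(\mathbf x^*)-p(\mathbf x),\qquad G_k=G(\mathbf x[k]).$$

The dynamics of [12] have the form
$$\mathbf x[k+1]=\mathbf x[k]+\epsilon\,\mathbf L\,\mathbf f(\mathbf x[k]),\tag{1}$$
where $\mathbf L=[\ell_{ij}]$ is a symmetric, state-dependent graph Laplacian. The convergence condition in [12] requires $\epsilon\ell_{ii}L<1$, where $L$ is a Lipschitz constant of $\mathbf f$. We modify (1) in two ways.

The first change concerns which links are active. Let $\mathcal P_0$ and $\mathcal P_1$ be two partitions of $\mathcal V$, whose elements we call *groups*. At time $k$, agents switch only within the groups of $\mathcal P_s$, where $s=k\bmod 2$. Define
$$(\mathbf L_s\mathbf v)_i=v_i-\frac1{|C|}\sum_{j\in C}v_j,\qquad i\in C\in\mathcal P_s.$$
The matrix $\mathbf L_s$ is a Laplacian. It is also the orthogonal projector onto the space $U_s$ of vectors that sum to zero on every group of $\mathcal P_s$. The interaction graph $\mathcal G$ joins two strategies if they share a group in either partition. The basic example is a path or an even ring whose links are split into two matchings.

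*Standing Assumption 2:* $\mathcal G$ is connected. Thus, the second smallest eigenvalue $\lambda_2$ of $\mathbf L_0+\mathbf L_1$ lies in $(0,2]$.

The second change concerns the fitness. We replace its value at the beginning of a step $\mathbf d$ by its average along the step,
$$\bar{\mathbf f}(\mathbf x,\mathbf d)=\int_0^1\mathbf f(\mathbf x+t\mathbf d)\,dt.$$
This is the mean value discrete gradient of geometric integration [13]. Given step sizes $\epsilon_k>0$, the *over-relaxed dynamics* are
$$\mathbf x[k+1]=\mathbf x[k]+\mathbf d,\qquad \mathbf d=\epsilon_k\,\mathbf L_s\big(\bar{\mathbf f}(\mathbf x[k],\mathbf d)+\boldsymbol\nu\big),\tag{2a}$$
$$\mathbf x[k+1]\ge\mathbf 0,\qquad\boldsymbol\nu\ge\mathbf 0,\qquad\boldsymbol\nu^\top\mathbf x[k+1]=0.\tag{2b}$$
The multiplier $\boldsymbol\nu$ prevents a strategy from giving away more mass than it holds. It is not stored. Apart from the time index, the only state is $\mathbf x[k]$.

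*Remark 1:* Call the game *separable* if each $f_i$ depends only on $x_i$, as in all the examples of [12]. Then each group computes its step independently. Given a price $y$, strategy $i$ solves the scalar equation $\bar f_i(x_i,d_i)-d_i/\epsilon_k=y$, saturating $d_i$ at the endpoints of $[-x_i,m-x_i]$. The group selects a price at which its $d_i$ sum to zero. Each strategy must therefore know its own fitness function, and not only its current value.

*Remark 2:* Consider a group $\{i,j\}$ with $f_i>f_j$ and affine fitness functions whose slopes sum to $-c<0$. The mass moved from $j$ to $i$ is
$$\min\Big\{x_j,\ \omega\,\frac{f_i-f_j}{c}\Big\},\qquad \omega=\frac{2\epsilon_kc}{4+\epsilon_kc}.$$
The value $\omega=1$ equalizes the two fitness values. Large steps give $\omega$ close to $2$, which is the regime of SOR.

## 3 Analysis of the Over-Relaxed Dynamics

### 3.1 Equilibrium Points and Invariant Set Analysis

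The qualitative properties of population dynamics hold with no restriction on the step size.

**Theorem 1:** For every $\mathbf x[k]\in\Delta$ and every $\epsilon_k>0$, the following statements hold.

- (i) Conditions (2) determine a unique $\mathbf d$, and $\mathbf x[k+1]\in\Delta$.
- (ii) The potential does not decrease. More precisely,
$$G_k-G_{k+1}=\|\mathbf d\|^2/\epsilon_k+\boldsymbol\nu^\top\mathbf x[k].\tag{3}$$
- (iii) A state is at rest under both partitions if and only if it is a local Nash equilibrium of $\mathcal G$.
- (iv) In a separable game, if $i$ and $j$ share an active group and $d_j<0<d_i$, then $f_j(x_j[k])<f_i(x_i[k])$.

*Proof:* See Appendix A.1. ■

By (iv), each step of a separable game can be carried out by agents who switch only to strategies with higher current fitness. In this sense, (2) remains a pairwise comparison dynamic.

### 3.2 Convergence Analysis

Let $\eta=\max_if_i(\mathbf x^*)$ be the equilibrium fitness.

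*Assumption 1:* The game is separable. On $[0,m]$, each $f_i$ is differentiable, $-L\le f_i'\le0$, and $f_i'$ is $M$-Lipschitz.

*Assumption 2:* The set $\mathcal S=\{i:f_i(0)>\eta\}$ is nonempty and induces a connected subgraph of $\mathcal G$. Every strategy outside $\mathcal S$ has a neighbor in $\mathcal S$.

If the $f_i$ are strictly decreasing, then $\mathcal S$ is the support of $\mathbf x^*$, and Assumption 2 is the well-connectedness condition of [12, Assumption 1]. In particular, the equilibrium may lie on the boundary of $\Delta$. Define
$$\sigma=\min_{i\in\mathcal S}\big(f_i(0)-\eta\big),\qquad\beta=\frac1\sigma\max_{i\in\mathcal S}\big(f_i(0)-\eta\big)\ge1.$$

We first split an allocation error into the parts that each partition has to correct.

**Lemma 1:** Under Assumptions 1 and 2, there are linear maps $\mathbf Q_s:\mathbf 1^\perp\to U_s$ with $\mathbf Q_0\mathbf e+\mathbf Q_1\mathbf e=\mathbf e$ that satisfy the following:

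- For every $i\notin\mathcal S$, $(\mathbf Q_s\mathbf e)_i=\theta_{si}e_i$ with a constant $\theta_{si}\in\{0,1\}$.
- $\|\mathbf Q_s\mathbf e\|_\infty\le\|\mathbf e\|_1/2$ and $\|\mathbf Q_s\mathbf e\|^2\le\chi\|\mathbf e\|^2$.
- $\|\mathbf Q_s\mathbf d\|\le q\|\mathbf d\|$ for all $\mathbf d\in U_s$.

Here $(q,\chi)=(1,1/\lambda_2)$ if $\mathcal S=\mathcal V$, and $(q,\chi)=(n,n^2)$ otherwise.

*Proof:* See Appendix A.2. ■

For $g\ge0$, let $R(g)$ and $Y(g)$ be the maxima of $\|\mathbf Q_s(\mathbf x^*-\mathbf x)\|$ and $\|\mathbf Q_s(\mathbf x^*-\mathbf x)\|_\infty$, respectively, over $s\in\{0,1\}$ and $\mathbf x\in\Delta$ with $G(\mathbf x)\le g$. Set
$$\Lambda(g)=qL+\big(M+L^2/\sigma\big)\,Y(g).$$
Lemma 1 gives $Y(g)\le m$ and $R(g)^2\le2\chi m^2$.

The next estimate is the core of the paper. A long step nearly reverses the fitness differences inside each active group. Hence, the contributions of that partition to the optimality gaps before and after the step cancel, up to terms controlled by the length of the step. Every intermediate state is an endpoint of one step of each partition. A large gap therefore forces long moves, and by (3) long moves increase the potential.

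**Lemma 2:** Let Assumptions 1 and 2 hold. Suppose that $G_{k_0}\le g$ and that $\underline\epsilon\le\epsilon_k\le\bar\epsilon$ for $k_0\le k<k_0+K$. Then
$$G_{k_0+K}\le\frac\beta K\Big[\big(2+\bar\epsilon\,\Lambda(g)\big)g+4R(g)\sqrt g\,\Big(\sqrt{2L}+\sqrt{K/\underline\epsilon}\Big)\Big].\tag{4}$$

*Proof:* See Appendix A.3. ■

Our main result follows from (4).

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $\mathbf x[0]\in\Delta$ be arbitrary. Put $R=R(G_0)$ and take any $\Lambda\ge\Lambda(G_0)$. The dynamics (2) satisfy the following.

- (i) For every constant step size, $G_k\to0$.
- (ii) If $\epsilon_k=(k+1)/H$ with $H\ge32\beta\Lambda$, then
$$G_k\le\frac{(80\beta)^2\,(HR^2+G_0)}{k^2},\qquad\forall k\ge1.\tag{5}$$
- (iii) If $\epsilon_k=(k+1)/\log(k+2)$, then $G_k=O(\log k/k^2)$. This schedule uses no information about the game or the graph, although the implied constant depends on them.
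- (iv) Suppose that $f_i'\le-\mu<0$ for all $i$ and that the step size is a constant $\epsilon$. Then the gap is at least halved in every
$$\Big\lceil512\,\beta^2\max\{\epsilon\Lambda,\ \chi/(\mu\epsilon)\}\Big\rceil$$
steps. For $\epsilon=\sqrt{\chi/(\mu\Lambda)}$, this number is $\lceil512\beta^2\sqrt{\chi\Lambda/\mu}\,\rceil$.

*Proof:* See Appendix A.4. ■

The part of $\Lambda$ caused by nonlinearity and by the constraints shrinks with the gap. Consequently, it only contributes a cost that does not depend on the desired accuracy.

**Corollary 1:** Let Assumption 1 hold, with $f_i'\le-\mu<0$ for all $i$ and $\mathcal S=\mathcal V$. Given $g_0\ge G_0$, there is a piecewise constant step-size schedule such that, for every $\delta\in(0,1/2]$, $G_k\le\delta g_0$ after
$$O\left(\beta^2\sqrt{\frac{L}{\mu\lambda_2}}\left[\log\frac1\delta+\Big(\frac ML+\frac L\sigma\Big)^{1/2}\Big(\frac{ng_0}{\mu}\Big)^{1/4}\right]\right)\tag{6}$$
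steps. The implied constant is absolute.

*Proof:* See Appendix A.5. ■

In the convergence proof, separability is needed only to handle the constraints $x_i\ge0$. Without them, we obtain a general statement about two-block over-relaxation.

**Theorem 3:** Let $p:\mathbb R^N\to\mathbb R$ be concave, with bounded superlevel sets, $L$-Lipschitz gradient $\mathbf f$, and $M$-Lipschitz Hessian. Let $\mathbf x^*$ be a maximizer. Let $\mathbf L_0,\mathbf L_1$ be any orthogonal projectors with $\mathbf L_0+\mathbf L_1\succeq\chi^{-1}\mathbf I$ for some $\chi>0$. Then (2a) with $\boldsymbol\nu=\mathbf 0$ defines a unique sequence, along which $p$ does not decrease. Statements (i)–(iv) of Theorem 2 hold with
$$\beta=1,\qquad R(g)=\sqrt\chi\,\max_{G(\mathbf x)\le g}\|\mathbf x-\mathbf x^*\|,\qquad\Lambda(g)=L+MR(g),$$
where in (iv) $p$ is assumed $\mu$-strongly concave. In particular, for $\epsilon_k=(k+1)/(32(L+MR))$,
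$$G_k=O\big((L+MR)R^2/k^2\big),$$
with an absolute implied constant.

*Proof:* See Appendix A.6. ■

*Remark 3:* Two complementary blocks of coordinates give $\chi=1$. Theorem 3 also covers nonseparable potentials on the affine hull of $\Delta$, the setting of [12, Corollary 1], although the equations of different groups may then be coupled. For quadratics, the gain from a fixed or increasing relaxation factor is classical [9, 24], and the same spectral fact about two reflections underlies quantum walks [20]. The new point is that the gain holds globally, where no spectral argument is available.

### 3.3 Network Analysis

We first show that the dependence on the network in (6) cannot be obtained with small steps. Let $a(\mathcal G)$ be the second smallest eigenvalue of the unweighted Laplacian of $\mathcal G$.

**Proposition 1:** Let $f_i=-x_i$ and $\alpha\in(0,1)$. Consider any iteration $\mathbf x[k+1]=\mathbf x[k]+\mathbf A_k\mathbf f(\mathbf x[k])$, where $\mathbf A_k$ is a Laplacian with symmetric nonnegative weights on the links of $\mathcal G$ and diagonal entries at most $1-\alpha$. The weights may depend arbitrarily on time and on the past. There is an interior initial state for which $G_k>G_0/2$ whenever $k\le\alpha/(8a(\mathcal G))$.

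*Proof:* See Appendix A.7. ■

This covers every protocol in (1) with $\epsilon\ell_{ii}L\le1-\alpha$. It also covers exact equalization of pairs, for which $\alpha=1/2$.

Next, we ask whether a given communication network admits suitable partitions. A simple choice is to root a spanning tree and let $\mathcal P_s$ group each node whose depth has parity $s$ with its children. The root is a singleton in $\mathcal P_1$. Each step can then be computed by a parent from one-hop information, but $\lambda_2$ may be much smaller than the connectivity of the network. Groups of bounded diameter avoid this loss.

**Theorem 4:** There are absolute constants $r$ and $C_0$ with the following property. Let $\mathbf L_W$ be the Laplacian of a connected network on $\mathcal V$, with symmetric nonnegative weights whose row sums are at most one. Then there are partitions $\mathcal P_0,\mathcal P_1$ such that any two members of a group are within $r$ hops in the network, and
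$$\mathbf L_W\preceq C_0(\mathbf L_0+\mathbf L_1).$$

*Proof:* See Appendix A.8. ■

*Remark 4:* With these partitions, (6) holds with $\lambda_2$ replaced by the algebraic connectivity of $\mathbf L_W$, under the hypotheses of Corollary 1. Theorem 4 is an existence result, and its groups may require exchanges between nodes that are not adjacent in the original network.

## 4 Illustrative Examples

### 4.1 Overshooting Versus Greedy Exchanges

Consider the path $1-2-3$, with its two links activated alternately and $m=3$. Put $z_i=x_i-1$ and, for an odd integer $\gamma\ge5$, let
$$f_1=-z_1^\gamma,\qquad f_2=-z_2,\qquad f_3=-z_3^\gamma.$$
Assumptions 1 and 2 hold with $\sigma=\beta=1$, so Theorem 2(ii) gives $G_k=O(1/k^2)$.

Now start from $\mathbf z=(1/4,0,-1/4)$, and use any pairwise exchanges that move mass toward the higher fitness without reversing the order of the two fitness values. Exact maximization of the potential over the active pair is one such rule. The ordering $z_1^\gamma\ge z_2\ge z_3^\gamma$ persists. Since $\sum_iz_i=0$, it follows that $z_1\ge0\ge z_3$.

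Let $\zeta=z_1-z_3$. Each exchange moves $z_2$ within $[z_3^\gamma,z_1^\gamma]$, and so it decreases $\zeta$ by at most $z_1^\gamma-z_3^\gamma\le\zeta^\gamma$. As $\zeta\le1/2$, the quantity $\zeta^{1-\gamma}$ grows by a bounded amount per step. Therefore,
$$G_k\ge\frac{2(\zeta[k]/2)^{\gamma+1}}{\gamma+1}=\Omega\big(k^{-(\gamma+1)/(\gamma-1)}\big).$$
The exponent tends to one as $\gamma$ grows. Thus, knowing the fitness functions and solving the local problems exactly does not give the rate (5). The overshoot is essential.

### 4.2 Resource Allocation Along a Line

Consider a path of $n$ strategies split into two matchings, so that all exchanges are between neighbors. Then $\lambda_2=a(\mathcal G)/2=1-\cos(\pi/n)\ge2/n^2$. Let $m=n$ and
$$f_i(x_i)=a_i-c_ix_i-b_i\arctan x_i,\qquad a_i\in[0,\tfrac12],\quad b_i\in[0,1],\quad c_i\in[1,2].$$
One may take $L=3$ and $M=\mu=1$. Some $x_i^*$ is at least one and some is at most one, so $-3\le\eta\le-1/2$. Hence $\mathcal S=\mathcal V$, $\sigma\ge1/2$, and $\beta\le7$.

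For initial states with uniformly bounded entries, one can take $g_0=O(n)$. Corollary 1 then gives
$$O\big(n^{3/2}+n\log(1/\delta)\big)$$
steps. In contrast, the iterations in Proposition 1 need $\Omega(\alpha n^2)$ steps to halve the gap for one member of this family.

The same family shows that the exponent in (5) cannot be improved uniformly in $n$. Take $f_i=-x_i$, let $n$ be divisible by four, and place masses $1+1/n$ and $1-1/n$ on the two halves of the path. Then $\beta=1$, $\Lambda(G_0)\le2$, and $R^2\le n^2G_0$.

Consider any nearest-neighbor algorithm, with or without memory, that is not told $m$ and stays at rest when started at an equilibrium. In $k$ steps it can change only the $2k$ strategies closest to the middle. At $k=n/4$, it therefore has $G_k\ge G_0/2\ge R^2/(32k^2)$.

## 5 Concluding Remarks and Future Work

In smooth separable concave games on well-connected graphs, population dynamics can converge at accelerated rates while remaining feasible, improving, and free of auxiliary variables. The speed-up comes from the discretization: it appears only for steps far larger than those that track the continuous-time dynamics.

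Several questions remain open. We do not know whether the Lipschitz condition on the Hessian can be removed; momentum methods do not need it. We also do not know whether the term $n^{3/2}$ in Section 4.2 is necessary, and on some networks the corresponding term in (6) gives no gain during the initial transient. The constants have not been optimized. Finally, our treatment of the nonnegativity constraints relies on separability.

## A Appendices

### A.1 Proof of Theorem 1

Write $\mathbf x=\mathbf x[k]$ and $\epsilon=\epsilon_k$. The set $\mathcal K=\{\mathbf d\in U_s:\mathbf x+\mathbf d\ge\mathbf 0\}$ is a nonempty compact polyhedron. By concavity, $\mathbf d\mapsto\mathbf d/\epsilon-\bar{\mathbf f}(\mathbf x,\mathbf d)$ is continuous and strongly monotone on $\mathcal K$. Its variational inequality therefore has a unique solution [6]. Since $\mathcal K$ is polyhedral, this solution is characterized by $\mathbf d\in U_s$, (2b), and
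$$\bar{\mathbf f}-\mathbf d/\epsilon+\boldsymbol\nu=\mathbf y,\tag{7}$$
for some $\mathbf y$ that is constant on each active group. These conditions are equivalent to (2), which proves (i).

Multiply (7) by $\mathbf d^\top$. We have $\mathbf y^\top\mathbf d=0$, $\boldsymbol\nu^\top\mathbf d=-\boldsymbol\nu^\top\mathbf x$, and $\bar{\mathbf f}^\top\mathbf d=p(\mathbf x+\mathbf d)-p(\mathbf x)$. This gives (3).

For $\mathbf d=\mathbf 0$, conditions (2b) and (7) say that every used strategy has maximal fitness in its active group. This proves (iii).

In a separable game, each $f_i$ is nonincreasing by concavity of its potential term. If $d_i>0$, then $\nu_i=0$ and $f_i(x_i)\ge\bar f_i>y_i$. If $d_j<0$, then $f_j(x_j)\le\bar f_j<y_j$. Since $y_i=y_j$, statement (iv) follows. Here, as in Assumption 1 and Remark 1, separable games are understood to have potentials that are sums of concave functions of one variable. ■

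### A.2 Proof of Lemma 1

An acyclic flow with divergence $\mathbf e$ decomposes into simple paths of total value $\|\mathbf e\|_1/2$. Hence, the total inflow and the total outflow at any vertex are each at most $\|\mathbf e\|_1/2$.

Suppose that $\mathcal S=\mathcal V$. Put $\mathbf v=(\mathbf L_0+\mathbf L_1)^\dagger\mathbf e$ and $\mathbf Q_s\mathbf e=\mathbf L_s\mathbf v$. Then $\mathbf Q_0\mathbf e+\mathbf Q_1\mathbf e=\mathbf e$, and
$$\|\mathbf Q_0\mathbf e\|^2+\|\mathbf Q_1\mathbf e\|^2=\mathbf e^\top\mathbf v\le\|\mathbf e\|^2/\lambda_2.$$
If $\mathbf e\in U_s$, then $\mathbf e^\top\mathbf v=\mathbf e^\top\mathbf Q_s\mathbf e$, so $\|\mathbf Q_s\mathbf e\|\le\|\mathbf e\|$.

For the remaining bound, join each strategy to its two groups. Give strategy $i$ the height $v_i$, and give each group the mean height of its members. The height differences $(\mathbf Q_s\mathbf e)_i$ form an acyclic flow, with divergence $\mathbf e$ at the strategies and zero at the groups. The first paragraph applies.

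Suppose now that $\mathcal S\ne\mathcal V$. Take a spanning tree of $\mathcal S$ and attach every other strategy to it as a leaf. Color each link by one index $s$ such that its endpoints share a group of $\mathcal P_s$. There is a unique flow on this tree with divergence $\mathbf e$. Let $\mathbf Q_s\mathbf e\in U_s$ be the divergence of its part of color $s$. The first property holds because each $i\notin\mathcal S$ is a leaf. The flow is acyclic, so $\|\mathbf Q_s\mathbf e\|_\infty\le\|\mathbf e\|_1/2$, and consequently $\|\mathbf Q_s\mathbf e\|\le n\|\mathbf e\|$. ■

### A.3 Proof of Lemma 2

Subtracting a constant from all fitness functions changes neither (2) nor $G$, so assume that $\eta=0$. Abbreviate $R=R(g)$, $Y=Y(g)$, and $\Lambda=\Lambda(g)$. By (3), all states from time $k_0$ on have gap at most $g$. We use a telescoping cross term, a device familiar from damped oscillators and hypocoercivity [22].

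*Step 1: a saturated fitness.* Define
$$\psi(z)=\begin{cases}z,&z\le0,\\ z-z^2/(2\sigma),&0\le z\le\sigma,\\ \sigma/2,&z\ge\sigma,\end{cases}\qquad h_i=\psi(f_i(x_i)).$$
Then $0\le\psi'\le1$, and $\psi'$ is $(1/\sigma)$-Lipschitz.

Let $\mathbf e=\mathbf x^*-\mathbf x$ and $f_i^*=f_i(x_i^*)\le0$. If $f_i^*<0$, then $x_i^*=0$. Hence $f_i^*e_i\ge0$ for all $i$, and $f_i^*=0$ on $\mathcal S$. Monotonicity gives $f_ie_i\ge f_i^*e_i\ge0$.

If $f_i\le0$, then $h_i=f_i$. Otherwise $0<f_i\le\beta\sigma$, so $h_i\ge\min\{f_i,\sigma\}/2\ge f_i/(2\beta)$. By concavity,
$$\mathbf h^\top\mathbf e\ge\frac{\mathbf f^\top\mathbf e}{2\beta}\ge\frac{G(\mathbf x)}{2\beta}.\tag{8}$$

*Step 2: the cross term.* Let $B_k=\mathbf h[k]^\top\mathbf Q_s\mathbf e[k]$, with $s=k\bmod2$. Each $f_i$ is nonincreasing and $L$-Lipschitz, so
$$G(\mathbf x)=\sum_if_i^*e_i+\sum_i\int_{x_i}^{x_i^*}\big(f_i(t)-f_i^*\big)\,dt\ \ge\ \sum_if_i^*e_i+\frac{\|\mathbf f-\mathbf f^*\|^2}{2L}.$$
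Since $\psi(f_i^*)=f_i^*$, it follows that $\|\mathbf h-\mathbf f^*\|\le\sqrt{2LG(\mathbf x)}$. Moreover,
$$\mathbf f^{*\top}\mathbf Q_s\mathbf e=\sum_{i\notin\mathcal S}\theta_{si}f_i^*e_i\in[0,G(\mathbf x)].$$
Therefore, for $k\ge k_0$,
$$-R\sqrt{2Lg}\le B_k\le G_k+R\sqrt{2Lg}.\tag{9}$$

*Step 3: one step.* Fix $k\ge k_0$, write $\epsilon=\epsilon_k$, and mark quantities at time $k+1$ by a plus sign. Put $\mathbf u=\mathbf Q_s(\mathbf e+\mathbf e^+)/2$, so that $\|\mathbf u\|\le R$ and $\|\mathbf u\|_\infty\le Y$. Since $B_{k+1}=\mathbf h^{+\top}\mathbf Q_{1-s}\mathbf e^+$ and $\mathbf e-\mathbf e^+=\mathbf d$,
$$\begin{aligned}\mathbf h^{+\top}\mathbf e^++B_k-B_{k+1}&=\mathbf h^\top\mathbf Q_s\mathbf e+\mathbf h^{+\top}\mathbf Q_s\mathbf e^+\\&=(\mathbf h+\mathbf h^+)^\top\mathbf u+\tfrac12(\mathbf h-\mathbf h^+)^\top\mathbf Q_s\mathbf d.\end{aligned}\tag{10}$$
The last term is at most $qL\|\mathbf d\|^2/2$.

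Let $\mathbf y$ be as in (7). The vector with entries $\psi(y_i)$ is constant on the active groups, so it is orthogonal to $\mathbf u$. Using $y_i-\nu_i=\bar f_i-d_i/\epsilon$, we get
$$(\mathbf h+\mathbf h^+)^\top\mathbf u=2\sum_i(a_i+b_i-c_i)u_i,$$
where
$$a_i=\frac{h_i+h_i^+}2-\psi(\bar f_i),\qquad b_i=\psi(\bar f_i)-\psi(\bar f_i-d_i/\epsilon),\qquad c_i=\psi(y_i)-\psi(y_i-\nu_i).$$
We have $|b_i|\le|d_i|/\epsilon$ and $0\le c_i\le\nu_i$. The smoothness of $\psi$ and the error bound for the trapezoidal rule give
$$|a_i|\le\frac{(f_i-f_i^+)^2}{8\sigma}+\Big|\frac{f_i+f_i^+}2-\bar f_i\Big|\le\Big(\frac{L^2}{8\sigma}+\frac M{12}\Big)d_i^2.$$

If $c_i>0$, then $x_i^+=0$ and $d_i\le0$. There are two cases.

- If $i\in\mathcal S$, then $y_i-\nu_i\ge\bar f_i\ge\sigma-L|d_i|/2$. Since $\psi\le\sigma/2$ and $\psi(\sigma-t)\ge\sigma/2-t^2/(2\sigma)$ for $t\ge0$, we obtain $c_i\le L^2d_i^2/(8\sigma)$.
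- If $i\notin\mathcal S$, then $u_i=\theta_{si}(x_i^*-x_i/2)\ge-x_i/2$. Hence $-2c_iu_i\le\nu_ix_i$.

Adding these bounds, the right-hand side of (10) is at most
$$\frac\Lambda2\|\mathbf d\|^2+\boldsymbol\nu^\top\mathbf x+\frac{2R}\epsilon\|\mathbf d\|.$$
With $D_k=G_k-G_{k+1}$, equations (3) and (8) yield
$$\frac{G_{k+1}}{2\beta}\le B_{k+1}-B_k+\Big(1+\frac{\epsilon_k\Lambda}2\Big)D_k+2R\sqrt{D_k/\epsilon_k}.\tag{11}$$

*Step 4: summation.* Let $G'=G_{k_0+K}$, and sum (11) over $k_0\le k<k_0+K$. We have $G_{k+1}\ge G'$ and $\sum_kD_k\le g-G'$. By (9) and the Cauchy–Schwarz inequality,
$$\frac{KG'}{2\beta}\le G'+2R\sqrt{2Lg}+\Big(1+\frac{\bar\epsilon\Lambda}2\Big)(g-G')+2R\sqrt{Kg/\underline\epsilon}.$$
This implies (4). ■

### A.4 Proof of Theorem 2

The functions $R(\cdot)$ and $\Lambda(\cdot)$ are nondecreasing. Hence $R$ and $\Lambda$ may be used in (4) whenever $g\le G_0$.

(i) Take $k_0=0$ and $g=G_0$, and let $K\to\infty$.

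(ii) Apply (4) with $k_0=K$, $g=G_K$, $\underline\epsilon=K/H$, and $\bar\epsilon=2K/H$. Note that $\sqrt{2L}\le\sqrt H/4$. For $K\ge K_0=\lceil32\beta\rceil$, we obtain
$$G_{2K}\le\frac{G_K}8+\frac{5\beta R\sqrt{HG_K}}K.$$
Let $A=(40\beta)^2(HR^2+G_0)$. For $1\le k\le K_0$, we have $G_k\le G_0\le A/k^2$. If $K\ge K_0$ and $G_K\le A/K^2$, then
$$G_{2K}\le\frac{A/8+A/8}{K^2}=\frac A{(2K)^2}.$$
Thus $G_K\le A/K^2$ for every $K=2^jK_0$. Since $G_k$ is nonincreasing, $G_k\le4A/k^2$ for all $k\ge1$.

(iii) For $3\le K\le k<2K$, the step size lies between $K/(2\log K)$ and $2K/\log K$. For all sufficiently large $K$, (4) gives
$$G_{2K}\le\frac{G_K}8+\frac{c\sqrt{G_K\log K}}K,$$
with $c$ independent of $K$. Choose $A\ge64c^2$ such that $G_K\le A\log K/K^2$ holds at one such $K$. The induction in (ii) then applies.

(iv) Strong concavity gives $G(\mathbf x)\ge\mu\|\mathbf x^*-\mathbf x\|^2/2$, so $R(g)^2\le2\chi g/\mu$. Let $T=\max\{\epsilon\Lambda,\chi/(\mu\epsilon)\}$. Since $\chi\ge1/2$ and $\Lambda\ge L\ge\mu$, we have $T\ge\sqrt{\chi L/\mu}\ge1/\sqrt2$. For $g=G_{k_0}$ and $K\ge512\beta^2T$, (4) gives
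$$G_{k_0+K}\le\Big[\frac\beta K\Big(2+\epsilon\Lambda+8\sqrt{\frac{\chi L}\mu}\Big)+4\beta\sqrt{\frac{2\chi}{\mu\epsilon K}}\Big]g\le\Big[\frac{12\beta T}K+\frac14\Big]g\le\frac g2.$$
■

### A.5 Proof of Corollary 1

Lemma 1 and strong concavity give $Y(g)\le\sqrt{ng/\mu}$. For $j\ge0$, set
$$\Lambda_j=L+\big(M+L^2/\sigma\big)\sqrt{n\,2^{-j}g_0/\mu}.$$
In stage $j$, use the step size $(\lambda_2\mu\Lambda_j)^{-1/2}$ for $\lceil512\beta^2\sqrt{\Lambda_j/(\mu\lambda_2)}\,\rceil$ steps. By induction and the proof of Theorem 2(iv), the gap at the beginning of stage $j$ is at most $2^{-j}g_0$. Moreover,
$$\sqrt{\Lambda_j}\le\sqrt L+\big(M+L^2/\sigma\big)^{1/2}(ng_0/\mu)^{1/4}\,2^{-j/4}.$$
Summing over $j<\lceil\log_2(1/\delta)\rceil$ gives (6). ■

### A.6 Proof of Theorem 3

Let $U_s$ be the range of $\mathbf L_s$. On $U_s$, the map $\mathbf d\mapsto\mathbf d/\epsilon_k-\mathbf L_s\bar{\mathbf f}(\mathbf x,\mathbf d)$ is continuous and strongly monotone, so it has a unique zero. As in Appendix A.1, $D_k=G_k-G_{k+1}=\|\mathbf d\|^2/\epsilon_k$.

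Set $\mathbf Q_s=\mathbf L_s(\mathbf L_0+\mathbf L_1)^{-1}$. The computation in Appendix A.2 gives $\|\mathbf Q_s\mathbf e\|^2\le\chi\|\mathbf e\|^2$ for all $\mathbf e$, and $\|\mathbf Q_s\mathbf d\|\le\|\mathbf d\|$ for $\mathbf d\in U_s$.

We follow Appendix A.3 with $\mathbf h=\mathbf f$. Concavity gives (8) with $\beta=1$. The standard bound $\|\mathbf f\|^2\le2LG(\mathbf x)$ gives (9). Identity (10) is unchanged. Since $\mathbf u\in U_s$, we have $\bar{\mathbf f}^\top\mathbf u=\mathbf d^\top\mathbf u/\epsilon_k$. The trapezoidal rule gives
$$\big\|(\mathbf f+\mathbf f^+)/2-\bar{\mathbf f}\big\|\le M\|\mathbf d\|^2/12.$$
Thus, the right-hand side of (10) is at most
$$\Big(\frac L2+\frac{MR(g)}6\Big)\|\mathbf d\|^2+\frac{2R(g)}{\epsilon_k}\|\mathbf d\|.$$
This proves (11), and hence (4). Since $\chi\ge1/2$, Appendix A.4 applies without change. The final claim follows from (5) and $G_0\le L\|\mathbf x[0]-\mathbf x^*\|^2/2\le LR^2$. ■

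### A.7 Proof of Proposition 1

Let $\mathbf e=(m/n)\mathbf 1-\mathbf x$. Then $G=\|\mathbf e\|^2/2$ and $\mathbf e[k+1]=(\mathbf I-\mathbf A_k)\mathbf e[k]$. Since $0\preceq\mathbf A_k\preceq2(1-\alpha)\mathbf I$,
$$\|\mathbf e[k]\|^2-\|\mathbf e[k+1]\|^2\ge2\alpha\,\mathbf e[k]^\top\mathbf A_k\mathbf e[k].$$
Let $\mathbf v\perp\mathbf 1$ be a unit eigenvector for $a(\mathcal G)$, and take $\mathbf e[0]=t\mathbf v$ with $0<t<m/n$. All link weights are at most one, so $\mathbf v^\top\mathbf A_k\mathbf v\le a(\mathcal G)$. Two applications of the Cauchy–Schwarz inequality give
$$|\mathbf v^\top\mathbf e[k]-t|\le\sum_{j<k}\sqrt{a(\mathcal G)\,\mathbf e[j]^\top\mathbf A_j\mathbf e[j]}\le t\sqrt{\frac{a(\mathcal G)\,k}{2\alpha}}.$$
For $k\le\alpha/(8a(\mathcal G))$, this is at most $t/4$. Hence $G_k\ge9G_0/16$. ■

### A.8 Proof of Theorem 4

We use two published results.

- The nodes of a connected graph can be ordered so that consecutive nodes are within three hops [10].
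- There are absolute constants $0<a\le b$ with the following property. If finitely many vectors of norm at most one satisfy $\sum_l\mathbf z_l\mathbf z_l^\top=t\mathbf I$ with $t>1$, then some subfamily $J$ satisfies $a\mathbf I\preceq\sum_{l\in J}\mathbf z_l\mathbf z_l^\top\preceq b\mathbf I$. This is due to Freeman and Speegle [7], building on [11].

Let $N=\lceil2b\rceil+1$. If $n<2N$, take $\mathcal P_0=\mathcal P_1=\{\mathcal V\}$ and use $\mathbf L_W\preceq2\mathbf I$. Otherwise, cut the ordering into intervals with sizes in $[N,2N)$, and let these *cells* form $\mathcal P_0$. Contracting the cells gives a connected graph with link weights $\omega_e$, incidence vectors $\mathbf b_e$, and Laplacian $\mathbf K$. Its weighted degrees are at most $2N$.

We sparsify this graph by the standard device of splitting vectors into pieces of comparable length. The vectors $\mathbf z_e=\sqrt{\omega_e}\,(\mathbf K^\dagger)^{1/2}\mathbf b_e$ satisfy $\sum_e\mathbf z_e\mathbf z_e^\top=\mathbf I$ on $\mathbf 1^\perp$. Choose $0<\tau<\min_e\|\mathbf z_e\|^2\le1$. Replace each $\mathbf z_e$ by $N_e=\lceil\|\mathbf z_e\|^2/\tau\rceil$ copies of $\mathbf z_e/\sqrt{N_e\tau}$. The copies have squared norms in $[1/2,1]$, and their outer products sum to $\mathbf I/\tau$. The second result above selects copies that define a reweighted subgraph with Laplacian $\mathbf K'$, where
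$$a\mathbf K\preceq\mathbf K'\preceq b\mathbf K.$$
In particular, its weighted degrees are at most $2Nb$.

For any set $T$ of cells, the selected copies with both endpoints in $T$ span a space of dimension at most $|T|$. The sum of their outer products is at most $b\mathbf I$, so taking traces shows that there are at most $2b|T|$ of them. By Hall's theorem, the selected links can be oriented with out-degree at most $N-1$.

In each cell, choose one node as a hub and a distinct node as a port for each outgoing link. For each cell $D$, form a group from its hub and the ports of the links directed into $D$. These groups, with all remaining nodes as singletons, form $\mathcal P_1$. Members of a cell are within $6N$ hops, so $r=24N+2$ suffices.

Given $\mathbf v\in\mathbb R^n$, let $\bar{\mathbf v}$ be the vector of its cell means. For a selected link $C\to D$ with port $i\in C$ and hub $j\in D$,
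$$\bar v_C-\bar v_D=-(\mathbf L_0\mathbf v)_i+(\mathbf L_1\mathbf v)_i-(\mathbf L_1\mathbf v)_j+(\mathbf L_0\mathbf v)_j.$$
Square this identity and sum with the weights of $\mathbf K'$. Each node occurs with total weight at most $2Nb$, so
$$\bar{\mathbf v}^\top\mathbf K'\bar{\mathbf v}\le8Nb\,\mathbf v^\top(\mathbf L_0+\mathbf L_1)\mathbf v.$$
Finally, split $\mathbf v$ into $\mathbf L_0\mathbf v$ and a part that is constant on cells. Since $\mathbf L_W\preceq2\mathbf I$,
$$\mathbf v^\top\mathbf L_W\mathbf v\le2\,\bar{\mathbf v}^\top\mathbf K\bar{\mathbf v}+4\|\mathbf L_0\mathbf v\|^2\le\Big(\frac{16Nb}a+4\Big)\mathbf v^\top(\mathbf L_0+\mathbf L_1)\mathbf v.$$
■

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[2] J. Barreiro-Gomez, G. Obando, and N. Quijano. Distributed population dynamics: Optimization and control applications. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 47(2):304–314, 2017.

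[3] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI Journal of Computational Mathematics*, 1:29–54, 2015.

[4] M. Doostmohammadian and S. Pequito. Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization. arXiv:2610.24421, 2026.

[5] M. J. Ehrhardt, E. S. Riis, T. Ringholm, and C.-B. Schönlieb. A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method. arXiv:1805.06444, 2018.

[6] F. Facchinei and J.-S. Pang. *Finite-dimensional variational inequalities and complementarity problems*. Springer, 2003.

[7] D. Freeman and D. Speegle. The discretization problem for continuous frames. *Advances in Mathematics*, 345:784–813, 2019.

[8] E. Ghadimi, I. Shames, and M. Johansson. Multi-step gradient methods for networked optimization. *IEEE Transactions on Signal Processing*, 61(21):5417–5429, 2013.

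[9] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3:147–168, 1961.

[10] J. J. Karaganis. On the cube of a graph. *Canadian Mathematical Bulletin*, 11:295–296, 1968.

[11] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

[12] J. Martinez-Piazuelo, G. Diaz-Garcia, N. Quijano, and L. F. Giraldo. Discrete-time distributed population dynamics for optimization and control. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 2022.

[13] R. I. McLachlan, G. R. W. Quispel, and N. Robidoux. Geometric integration using discrete gradients. *Philosophical Transactions of the Royal Society A*, 357:1021–1045, 1999.

[14] Y. Miyatake, T. Sogabe, and S.-L. Zhang. On the equivalence between SOR-type methods for linear systems and the discrete gradient methods for gradient systems. *Journal of Computational and Applied Mathematics*, 342:58–69, 2018.

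[15] I. Necoara. Random coordinate descent algorithms for multi-agent convex optimization over networks. *IEEE Transactions on Automatic Control*, 58(8):2001–2012, 2013.

[16] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

[17] A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Transactions on Automatic Control*, 56(11):2694–2698, 2011.

[18] J. M. Ortega and W. C. Rheinboldt. *Iterative solution of nonlinear equations in several variables*. Academic Press, 1970.

[19] W. H. Sandholm. *Population games and evolutionary dynamics*. MIT Press, 2010.

[20] M. Szegedy. Quantum speed-up of Markov chain based algorithms. In *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, pages 32–41, 2004.

[21] A. Thibault, L. Chizat, C. Dossal, and N. Papadakis. Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. *Algorithms*, 14(5):143, 2021.

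[22] C. Villani. Hypocoercivity. *Memoirs of the American Mathematical Society*, 202(950), 2009.

[23] L. Xiao and S. Boyd. Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3):469–488, 2006.

[24] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, 76:92–111, 1954.
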